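# A differentiable extension of Lyusternik theorem without continuity of the derivative, with applications to multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h$ be an everywhere Fréchet differentiable map from an open subset of a Banach space $X$ into a Banach space $Y$, where $X\times Y$ has differentiable partitions of unity (for instance, both spaces are finite dimensional or reflexive). Suppose that the derivatives of $h$ have linear right inverses of norm at most $m$. We prove that, for every $\kappa>m$ and for $y$ near $h(x)$, the equation $h(x')=y$ has a solution $x'=S(x,y)$ which is *everywhere Fréchet differentiable* and satisfies Lyusternik's estimate $\|S(x,y)-x\|\le\kappa\|y-h(x)\|$. Conversely, such a solution provides right inverses of norm at most $\kappa$. The derivative of $h$ need not be continuous or locally bounded. For finite dimensional multiobjective programs with a convex set constraint, we deduce that a uniform regularity condition and a Mangasarian–Fromovitz type condition imply the original Kuhn–Tucker constraint qualification, with differentiable arcs.

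*Keywords:* Lyusternik theorem; Implicit function theorem; Differentiable selection; Metric regularity; Constraint qualification; Multiobjective optimization

## 1. Introduction

Our starting point is the program

$$\text{(P)}\quad \operatorname{Min} f(x)\quad\text{subject to}\quad g(x)\le 0,\ h(x)=0,\ x\in Q,$$

with $Q\subset\mathbb R^n$ convex, $f$ and $g$ locally Lipschitz vector functions, and $h$ Fréchet differentiable but possibly neither $C^1$ nor Lipschitz.

Jiménez and Novo [16] extended Lyusternik theorem to this setting and derived multiplier rules from it. As in Halkin [11], only the derivative at the reference point $x_0$ is used. Their tool, taken from Hestenes [14], solves

$$h(x)=h(x_0)+t\nabla h(x_0)v \tag{1}$$

by a function $x=\gamma(t)$ with $\gamma(0)=x_0$ and $\gamma'(0)=v$. This function may be discontinuous for $t\neq0$. The classical $C^1$ theorem gives much more, namely solutions as differentiable as the data. It gives, in particular, the differentiable feasible arcs required by Kuhn and Tucker [17]. It is natural to ask whether this survives when $h$ is differentiable everywhere but its derivative is discontinuous.

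For square systems in finite dimension the answer is affirmative; see Radulescu and Radulescu [19] and Saint Raymond [20]. Lakzian [18] treats invertible derivatives in infinite dimension under additional hypotheses. For underdetermined systems, surjectivity of the derivative at every point is not enough. A planar level set may branch, by an example of Buczolich, and its arcs may have no differentiable parametrization with nonzero derivative (see Elekes [10]).

Ekeland [8, Theorem 2] assumed instead that the derivatives have uniformly bounded right inverses. For continuous Gâteaux differentiable maps he obtained solutions with Lyusternik's estimate, but no regularity in the right-hand side. Continuous right inverses are known for strictly differentiable maps (Bartle and Graves [2], Dontchev [5]). They are also known when a right inverse of the derivative remains an approximate right inverse at nearby points (Ekeland and Séré [9]). See Hamamdjiev and Zlateva [12] for a related result under Gâteaux smoothness.

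However, all these selection theorems compare the derivatives at neighboring points, and they produce only continuous solutions. We show that Ekeland's bound alone, for a Fréchet differentiable map, yields an everywhere differentiable solution with the same constants, provided that the spaces have differentiable partitions of unity. The bound is also necessary for such a solution. We know of no earlier proof of this, even for a real function on the plane.

Section 2 fixes the notation. Section 3 is an auxiliary step, in which a continuous solution is constructed. Section 4 contains the main result (Theorem 4.1) and an implicit function theorem. Section 5 applies it to (P), and Section 6 shows by examples that the hypotheses on $h$ cannot be relaxed in the obvious ways.

## 2. Notations and preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is open, and $h:\Omega\to Y$ is differentiable. *Differentiable* always means Fréchet differentiable at every point of the domain. We write $B(x,r)$ for an open ball and put

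$$\rho(x)=\operatorname{dist}(x,X\setminus\Omega)\in(0,+\infty],\qquad \Delta=\Delta(x,y)=y-h(x),$$

$$D_\kappa=\{(x,y)\in\Omega\times Y:\ \kappa\|\Delta\|<\rho(x)\}.$$

The set $D_\kappa$ is an open neighborhood of the graph $\Gamma$ of $h$. It equals $X\times Y$ if $\Omega=X$. For $m>0$, our regularity condition is

$(\mathrm R_m)$ for every $x\in\Omega$, $\nabla h(x)$ has a linear right inverse $L(x)$ with $\|L(x)\|\le m$.

A *$\kappa$-solution map* on an open set $W\subset\Omega\times Y$ is a map $S:W\to\Omega$ such that

$$h(S(x,y))=y,\qquad \|S(x,y)-x\|\le\kappa\|\Delta\|.$$

In particular, $S(x,h(x))=x$.

We call a Banach space *admissible* if every open cover of each of its open subsets has a subordinate locally finite partition of unity consisting of differentiable functions. Reflexive spaces and spaces with separable dual are admissible [21], [4, Chapter VIII]. If $X\times Y$ is admissible, so are $X$ and $Y$.

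Let $I=[0,1]$ and $W\subset V$. A continuous map $(I^k,\partial I^k)\to(V,W)$ is *compressible* if it is homotopic in $V$, relative to $\partial I^k$, to a map into $W$. This property is invariant under homotopies of maps of pairs [13, Section 4.1]. The next lemma is standard.

**Lemma 2.1.** *Let $K$ be a simplicial complex with the weak topology, $K_0$ a subcomplex and $\omega$ a continuous map on $K$. Assign to each simplex $\sigma$ sets $W_\sigma\subset V_\sigma$, increasing with $\sigma$, such that $\omega(\sigma)\subset V_\sigma$, and $\omega(\sigma)\subset W_\sigma$ if $\sigma\in K_0$. Suppose that every map $(I^k,\partial I^k)\to(V_\sigma,W_\sigma)$ with $k=\dim\sigma$ is compressible. Then there is a homotopy $\omega_t$, stationary on $K_0$, with $\omega_0=\omega$, $\omega_t(\sigma)\subset V_\sigma$ and $\omega_1(\sigma)\subset W_\sigma$.*

**Proof.** Use induction on skeleta. For $\sigma\notin K_0$, the homotopy is already defined on the cell $(\sigma\times\{0\})\cup(\partial\sigma\times I)$, whose boundary is sent into $W_\sigma$. A compression of this cell gives the extension to $\sigma\times I$. □

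We also use Dugundji's theorem [6]: a continuous map from a nonempty closed subset of a metric space into a normed space has a continuous extension with values in the convex hull of its range.

## 3. Continuous solutions

The selection theorems quoted above do not apply under $(\mathrm R_m)$ alone, so we prove the statement that we need.

**Theorem 3.1.** *If $(\mathrm R_m)$ holds and $\kappa>m$, there is a continuous $\kappa$-solution map on $D_\kappa$.*

The proof deforms sublevel sets, as in the critical point theory of [3], although no local deformation is available beforehand. In this section $X\times Y$ has the norm $\|x\|+2\kappa\|y\|$, and

$$U=D_\kappa,\qquad \varphi=\|\Delta\|,\qquad \lambda=1/\kappa,\qquad \mu=1/m.$$

For $\alpha>0$, define a partial order on $U$ by

$$u'\preceq_\alpha u\iff \varphi(u')+\alpha\|u'-u\|\le\varphi(u).$$

We need three facts. Write $u=(x,y)$ and $u'=(x',y')$.

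(F1) *If $\alpha\ge\lambda$, the set $\{u'\in U:u'\preceq_\alpha u\}$ is closed in $X\times Y$.* The defining inequality keeps $x'$ in the closed ball with center $x$ and radius $\kappa\varphi(u)<\rho(x)$. It also gives $\kappa\varphi(u')<\rho(x)-\|x'-x\|\le\rho(x')$, so membership in $U$ is automatic. By Ekeland's principle [7], every nonempty closed subset of this set has a $\preceq_\alpha$-minimal element.

(F2) *If $\varphi(u)>0$ and $\alpha<\mu$, there are points $u'\ne u$ arbitrarily near $u$ with $u'\preceq_\alpha u$.* Take $u'=(x+tL(x)\Delta,y)$ with $t>0$ small.

(F3) *Given $u$ and $\varepsilon>0$, the following holds for all small $t>0$: if $\varphi\le\ell$ on a subset of $B(u,t)$, then $\varphi\le\ell+\varepsilon t$ on its convex hull.* Indeed, $\varphi(u')$ differs by $o(\|u'-u\|)$ from the convex function $\|y'-h(x)-\nabla h(x)(x'-x)\|$.

An open set $V\subset U$ is *$\alpha$-stable* if $u\in V$ and $u'\preceq_\alpha u$ imply $u'\in V$. Put $V_a=V\cap\{\varphi<a\}$. If $V$ is $\alpha$-stable, so is $V_a$, and unions of $\alpha$-stable sets are $\alpha$-stable. The sets

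$$C_\beta(z,\eta)=\{u\in U:\ \varphi(u)+\beta\|u-z\|<\varphi(z)+\eta\},\qquad z\in U,\ \eta>0,$$

are $\beta$-stable, and

$$C_\beta(z',\eta')\subset C_\beta(z,\eta)\quad\text{if}\quad \eta'+|\varphi(z')-\varphi(z)|+\beta\|z'-z\|\le\eta. \tag{2}$$

**Lemma 3.2.** *Let $\lambda\le\alpha<\mu$, let $V$ be $\alpha$-stable and let $a>0$. For every $k\ge0$, every continuous map $(I^k,\partial I^k)\to(V,V_a)$ is compressible.*

**Proof.** We use induction on $k$, for all $\alpha$, $V$ and $a$ at once. Call a map *essential* if it is not compressible in $(V,V_a)$, and suppose that one exists. We shall find a nonempty set $Z$, closed in $V$, with no $\preceq_\alpha$-minimal element. This contradicts (F1), applied to $Z\cap\{u':u'\preceq_\alpha u\}$ for some $u\in Z$.

For $k=0$, let $Z$ be the union of the path components of $V$ that miss $V_a$. It is closed in $V$, and it has no minimal element by (F2).

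Let $k\ge1$. Fix $\beta\in(\alpha,\mu)$ and write $C=C_\beta$. If $z\in V$, then $C(z,\eta)\subset V$ for small $\eta$, since each of its points either is within $\eta/(\beta-\alpha)$ of $z$ or is $\preceq_\alpha z$. Let $Z$ be the set of those $z\in V$ such that, for every $\eta>0$, the set $C(z,\eta)$ contains the image of an essential map. By (2), $Z$ is closed in $V$. Also $\varphi\ge a$ on $Z$, because $C(z,\eta)\subset\{\varphi<a\}$ for small $\eta$ when $\varphi(z)<a$.

*Step 1. The image of every essential map $\omega$ meets $Z$.*

Suppose not. By compactness and (2), there is $\eta>0$ such that every $C(\omega(p),\eta)$, $p\in I^k$, lies in $V$ and contains the image of no essential map. Triangulate $I^k$ so finely that, for each simplex $\sigma$, the $\beta$-stable set

$$V_\sigma=\bigcup_{p\in\sigma}C(\omega(p),\eta/2)$$

lies in one of the sets $C(\omega(p),\eta)$.

The induction hypothesis allows us to apply Lemma 2.1 on the $(k-1)$-skeleton, with $W_\sigma=(V_\sigma)_a$ and $K_0=\partial I^k$. For each $k$-simplex $\sigma$, the resulting map on $(\sigma\times\{0\})\cup(\partial\sigma\times I)$ has its image in $V_\sigma$, and so it is not essential. The homotopy therefore extends over $\sigma\times I$, in $V$, and ends in $V_a$. Thus $\omega$ is compressible, a contradiction.

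*Step 2. No $z\in Z$ is minimal in $Z$.*

Take $\varepsilon>0$ with $\alpha+\varepsilon<\beta$. Choose $t\in(0,a/2)$ so small that $B(z,2t/\beta)\subset V$ and (F3) holds at $z$ for all radii up to $2t/\beta$. Then choose $\eta\in(0,t)$ with

$$C(z,\eta)\subset V,\qquad (\alpha+\varepsilon)(t+\eta)<\beta t,$$

and put $t'=(t+\eta)/\beta$.

Let $\omega$ be an essential map into $C(z,\eta)$. By the induction hypothesis and Lemma 2.1, its restriction to $\partial I^k$ is homotopic, within the $\beta$-stable set $C(z,\eta)_a$, to a map into $\{\varphi<a/2\}$. Extending this homotopy within $C(z,\eta)$, we may assume that $\varphi\circ\omega<a/2$ on $\partial I^k$. Put

$$N=\{p:\varphi(\omega(p))\ge\varphi(z)-t\},\qquad N_0=\{p:\varphi(\omega(p))=\varphi(z)-t\}.$$

Then $N$ misses $\partial I^k$, and $\omega(N)\subset B(z,t')$. If $N\neq\emptyset$, then $N_0\ne\emptyset$ by connectedness.

Let $\omega'=\omega$ outside $N$. On $N$, let $\omega'$ be a continuous extension of $\omega|_{N_0}$ with values in the convex hull of $\omega(N_0)$. The map $\omega'$ is continuous. The straight homotopy from $\omega$ to $\omega'$ moves points only inside $B(z,t')\subset V$, so $\omega'$ is essential.

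On $N$, (F3) gives

$$\varphi(\omega')+\alpha\|\omega'-z\|\le\varphi(z)-t+(\varepsilon+\alpha)t'<\varphi(z).$$

Outside $N$, the number $\tau=\varphi(z)-\varphi(\omega')$ exceeds $t$, and $\alpha\|\omega'-z\|<\alpha(\tau+\eta)/\beta<\tau$. Hence every point in the image of $\omega'$ is $\preceq_\alpha z$ and different from $z$. By Step 1, one of these points belongs to $Z$. □

**Proof of Theorem 3.1.** We begin with an observation. Suppose that $r:U\to U$ is continuous and

$$r(u)\preceq_\lambda u,\qquad \varphi(r(u))\le\varphi(u)/2. \tag{3}$$

Then $\lambda\|r^{n+1}(u)-r^n(u)\|\le2^{-n}\varphi(u)$. By (F1), the iterates converge locally uniformly to a continuous $R:U\to U$ with $\varphi\circ R=0$ and $R(u)\preceq_\lambda u$.

To construct such an $r$, fix $\beta\in(\lambda,\mu)$ and $\theta\in(0,1/4]$ with $2\theta+(1+4\theta)\lambda/\beta\le1$. Take a locally finite continuous partition of unity $(\pi_i)$ on $U_+=\{\varphi>0\}$, subordinate to balls $B(u_i,r_i)$ so small that $B(u_i,3r_i)\subset U$ and

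$$|\varphi(u)-\varphi(u_i)|+\beta\|u-u_i\|<\theta\varphi(u_i)\qquad\text{for } u\in B(u_i,3r_i). \tag{4}$$

Let $K$ be the nerve of the cover by the sets $\{\pi_i>0\}$. Let $\omega$ be the map on $K$ that is affine on simplices and sends the vertex $i$ to $u_i$. Put

$$V_\sigma=\bigcup_{i\in\sigma}C_\beta(u_i,\theta\varphi(u_i)),\qquad W_\sigma=V_\sigma\cap\Big\{\varphi<\theta\max_{i\in\sigma}\varphi(u_i)\Big\}.$$

If $r_i$ is the largest radius with $i\in\sigma$, then $\omega(\sigma)\subset B(u_i,3r_i)\subset V_\sigma$. Lemmas 3.2 and 2.1 give a continuous $\omega_1$ with $\omega_1(\sigma)\subset W_\sigma$.

For $u\in U_+$, let $r(u)$ be the value of $\omega_1$ at the point with barycentric coordinates $(\pi_i(u))$. By (4), $\varphi(u_i)<2\varphi(u)$ whenever $\pi_i(u)>0$. Hence $\varphi(r(u))<2\theta\varphi(u)$ and, for one such $i$,

$$\varphi(r(u))+\beta\|r(u)-u\|<(1+\theta)\varphi(u_i)+\beta\|u_i-u\|<(1+4\theta)\varphi(u).$$

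These inequalities give (3). Setting $r(u)=u$ where $\varphi(u)=0$, we obtain a continuous map on $U$, because $\lambda\|r(u)-u\|\le\varphi(u)$.

Write the resulting limit map as $R(x,y)=(x',y')$. Then $h(x')=y'$ and

$$\|x'-x\|+2\kappa\|y'-y\|\le\kappa\varphi(x,y).$$

Since $\varphi(x',y)=\|y-y'\|$, the map $(x,y)\mapsto(x',y)$ also satisfies (3), and it preserves $y$. The first component of the limit of its iterates is the required solution map. □

## 4. A differentiable Lyusternik type theorem

We come to the main result. Its proof requires three lemmas.

**Theorem 4.1.** *Let $X\times Y$ be admissible and let $h:\Omega\to Y$ be differentiable.*

(i) *If $(\mathrm R_m)$ holds and $\kappa>m$, there is a differentiable map $S:D_\kappa\to\Omega$ such that*

$$h(S(x,y))=y,\qquad \|S(x,y)-x\|\le\kappa\|y-h(x)\|.$$

(ii) *Conversely, if such a map exists on a neighborhood of $\Gamma$, then $(\mathrm R_\kappa)$ holds.*

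Fix $\kappa$, and let $G$ be the set of those $x\in\Omega$ for which a differentiable $\kappa$-solution map exists on some neighborhood of $(x,h(x))$. The set $G$ is open, and we have to show that it is all of $\Omega$. The first lemma adapts the patching of local lifting functions due to Hurewicz [15].

**Lemma 4.2.** *There is a differentiable $\kappa$-solution map $S_G$, with values in $G$, on an open set containing $\{(x,h(x)):x\in G\}$.*

**Proof.** Take local maps $S_i$ and a locally finite differentiable partition of unity $(\beta_i)$ on $G$ such that $S_i$ is defined at $(x,h(x))$ for all $x\in\operatorname{supp}\beta_i$. Order the indices totally.

Given $w\in G$, let $i_1<\dots<i_q$ be the indices whose supports contain $w$. For $(x,y)$ near $(w,h(w))$, no other $\beta_i(x)$ is nonzero, and we can define

$$x_0=x,\qquad x_l=S_{i_l}\big(x_{l-1},\ h(x)+(\beta_{i_1}(x)+\dots+\beta_{i_l}(x))\Delta\big),\qquad l=1,\dots,q.$$

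The point $x_q$ depends differentiably on $(x,y)$, and $h(x_q)=y$. Moreover $\|x_l-x_{l-1}\|\le\kappa\beta_{i_l}(x)\|\Delta\|$, so $\|x_q-x\|\le\kappa\|\Delta\|$.

A step with $\beta_{i_l}(x)=0$ does not move the point. Hence the definitions for different $w$ agree where they overlap. Finally, restrict the resulting map to the preimage of $G$. □

**Lemma 4.3.** *Let $T$ be an open subset of $X\times Y$, and let $e:T\to(0,\infty)$ and $\xi:T\to G$ be continuous. Suppose that $h(\xi(x,y))=y$.*

(i) *There is a differentiable $\xi':T\to G$ with $h(\xi'(x,y))=y$ and $\|\xi'-\xi\|<e$.*

(ii) *If $T\subset\Omega\times Y$ and $\xi$ is a $\kappa_1$-solution map with $\kappa_1<\kappa$, then $\xi'$ can be chosen to be a $\kappa$-solution map.*

**Proof.** (i) Write $t=(x,y)$. Consider the pairs $(t,b)\in T\times X$ for which $S_G(b,y)$ is defined and $\|S_G(b,y)-\xi(t)\|<e(t)$. They form an open set containing the graph of $\xi$. So there is a continuous $e_1>0$ such that this set contains $(t,b)$ whenever $\|b-\xi(t)\|<e_1(t)$. A partition of unity gives a differentiable $b:T\to X$ with $\|b-\xi\|<e_1$. Take $\xi'(t)=S_G(b(t),y)$.

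(ii) Put $y_\tau=h(x)+\tau\Delta$. Let $N$ be the set of those $t\in T$ such that, for every $\tau\in I$, the point $S_G(\xi(x,y_\tau),y)$ is defined and lies at distance less than $e(t)/2$ from $\xi(t)$. The set $N$ is open and contains $\Gamma\cap T$.

Choose a differentiable $\tau:T\to I$ that vanishes on $\Gamma\cap T$ and equals $1$ on a neighborhood of $T\setminus N$. Define

$$\hat\xi(t)=S_G\big(\xi(x,y_{\tau(t)}),y\big)\ \text{ on } N,\qquad \hat\xi=\xi\ \text{ on } T\setminus N.$$

Both formulas agree on $N\cap\{\tau=1\}$. Thus $\hat\xi$ is continuous, $h(\hat\xi(t))=y$, $\|\hat\xi-\xi\|<e/2$, and

$$\|\hat\xi(t)-x\|\le(\kappa_1\tau+\kappa(1-\tau))\|\Delta\|.$$

Let $T_0=\{\tau=0\}$. At $t_0\in T_0$ the function $\tau$ has a minimum, so $\tau(t)=o(\|t-t_0\|)$ and $\xi(x,y_{\tau(t)})=x+o(\|t-t_0\|)$. By the chain rule, $\hat\xi$ is differentiable at $t_0$.

On $T\setminus T_0$ we have $\|\hat\xi-x\|<\kappa\|\Delta\|$. Apply (i) to $\hat\xi$ on this open set, with the error function

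$$\min\big\{e/2,\ \kappa\|\Delta\|-\|\hat\xi-x\|,\ \operatorname{dist}(\cdot,T_0)^2\big\},$$

and keep $\hat\xi$ on $T_0$. The last term in the minimum preserves differentiability at the points of $T_0$. □

The third lemma is an extension result in the spirit of Aversa, Laczkovich and Preiss [1]. The map $\Phi$ in it need not be injective or surjective.

**Lemma 4.4.** *Let $O=B(0,3r)\subset X$, and let $\Phi:O\to X$ be differentiable with $\Phi(0)=0$. Let $F_0$ be a closed subset of $\operatorname{cl}B(0,r)$ containing $0$. Suppose that, for some $\varepsilon\in(0,1/10]$,*

$$\|\Phi(x)-\Phi(w)-(x-w)\|\le\varepsilon\|x-w\|\qquad(x\in O,\ w\in F_0). \tag{5}$$

*Then $E=\Phi(F_0)$ is closed, and $M_w=\nabla\Phi(w)^{-1}$ exists with $\|M_w\|\le1/(1-\varepsilon)$ for $w\in F_0$. Moreover, there is a continuous $\Psi:B(0,r)\to O$ such that, for every $w\in F_0$,*

$$\|\Psi(z)-w-(z-\Phi(w))\|\le7\varepsilon\|z-\Phi(w)\|, \tag{6}$$

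$$\Psi(z)=w+M_w(z-\Phi(w))+o(\|z-\Phi(w)\|)\qquad\text{as } z\to\Phi(w). \tag{7}$$

**Proof.** By (5), $\Phi$ is bi-Lipschitz on $F_0$ and $\|\nabla\Phi(w)-\mathrm{Id}\|\le\varepsilon$. This proves the first assertions.

Put $d(z)=\operatorname{dist}(z,E)$ and $q(z)=d(z)\min\{\varepsilon,d(z)\}$. For $z\in B(0,r)$, choose $x_z\in O$ with

$$\|\Phi(x_z)-z\|\le\inf_{x\in O}\|\Phi(x)-z\|+q(z).$$

For $z\in E$, this is the unique preimage of $z$.

Fix $w\in F_0$ and let $t=\|z-\Phi(w)\|$. Testing the infimum at $w+z-\Phi(w)\in O$ gives $\|\Phi(x_z)-z\|\le2\varepsilon t$. By (5),

$$\|x_z-w\|\le2t,\qquad \|x_z-w-(z-\Phi(w))\|\le4\varepsilon t.$$

Testing instead at $w+M_w(z-\Phi(w))$ gives $\Phi(x_z)-z=o(t)$ as $t\to0$. Since $\|x_z-w\|\le2t$, differentiability of $\Phi$ at $w$ yields

$$x_z=w+M_w(z-\Phi(w))+o(t).$$

Take a locally finite continuous partition of unity $(\pi_i)$ on $B(0,r)\setminus E$, subordinate to balls $B(z_i,q(z_i))$ with $z_i\in B(0,r)\setminus E$. Define $\Psi(z)=\sum_i\pi_i(z)x_{z_i}$ outside $E$, and $\Psi(z)=x_z$ on $E$.

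If $\pi_i(z)>0$, then $d(z_i)\le2d(z)\le2t$, and so $\|z_i-z\|\le\min\{2\varepsilon t,4t^2\}$. Averaging the estimates for the points $x_{z_i}$ gives (6) and (7). Continuity at the points of $E$ follows from (6). □

**Proof of Theorem 4.1.** For (ii), differentiate $h(S(x,y))=y$ with respect to $y$ at $y=h(x)$. The operator $\nabla_yS(x,h(x))$ is a right inverse of $\nabla h(x)$, and its norm is at most $\kappa$.

To prove (i), fix $m<\kappa_0<\kappa_1<\kappa$. Let $s$ be a continuous $\kappa_0$-solution map on $D_{\kappa_0}$, given by Theorem 3.1. If $G=\Omega$, then Lemma 4.3(ii), applied to $s$ on $D_\kappa$, finishes the proof. Suppose therefore that $F=\Omega\setminus G$ is nonempty.

*Step 1. A uniform linear approximation along a portion of $F$.*

For each positive integer $j$, fix $\varepsilon_j>0$. It is to be small in terms of $j,m,\kappa_0,\kappa_1$ only, as specified below. Put

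$$R_w(x)=h(x)-h(w)-\nabla h(w)(x-w).$$

Let $F_{j,k}$ consist of those $w\in F$ such that $\|\nabla h(w)\|\le j$, $B(w,2/k)\subset\Omega$, and $\|R_w(x)\|\le(\varepsilon_j/5)\|x-w\|$ on this ball. These countably many sets cover the Baire space $F$. Hence one of them is dense in a nonempty relatively open part of $F$. After translations, we may assume that $0$ belongs to this part and to $F_{j,k}$, and that $h(0)=0$. Write

$$\varepsilon=\varepsilon_j,\qquad A=\nabla h(0),\qquad L=L(0).$$

If $w\in F_{j,k}$, $\|w\|<1/k$ and $\|u\|=1/k$, then

$$(\nabla h(w)-A)u=R_0(u)-R_w(u)+R_w(0).$$

Therefore $\|\nabla h(w)-A\|\le4\varepsilon/5$. By density and continuity of $h$, there is a ball $O=B(0,3r)\subset\Omega$ such that

$$\|h(x)-h(w)-A(x-w)\|\le\varepsilon\|x-w\|\qquad(x\in O,\ w\in F_0), \tag{8}$$

where $F_0=F\cap\operatorname{cl}B(0,r)$. Define

$$\Phi(x)=x+L(h(x)-Ax),\qquad z=z(x,y)=x+L(y-Ax).$$

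Then $z$ is a bounded linear function of $(x,y)$, and

$$A\Phi(x)=h(x),\qquad Az=y,\qquad z=\Phi(x)+L\Delta. \tag{9}$$

We require $m\varepsilon\le1/10$ and $m/(1-m\varepsilon)\le\kappa_0$. By (8), Lemma 4.4 applies with $m\varepsilon$ in place of $\varepsilon$. It provides $E$, $M_w$ and $\Psi$, with $\|M_wL\|\le\kappa_0$. From now on, the constants implicit in $O(\cdot)$ depend only on $j,m,\kappa_0,\kappa_1$.

*Step 2. A continuous solution map adapted to $F$.*

For $(x,y)$ near $(0,0)$ and $\theta\in I$, let

$$a_\theta=(1-\theta)x+\theta\Psi(z),\qquad \eta=\max_{\theta\in I}\big(\|a_\theta-x\|+\kappa_0\|h(a_\theta)-y\|\big)-\kappa_0\|\Delta\|.$$

The function $\eta$ is continuous and nonnegative. Put $c=(\kappa_1-\kappa_0)/2$ and

$$\theta(x,y)=\min\Big\{1,\max\Big\{0,\ 2-\frac{\eta}{c\|\Delta\|}\Big\}\Big\}\quad\text{if }\Delta\ne0,\qquad \theta(x,y)=0\quad\text{if }\Delta=0.$$

Define

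$$a=a_{\theta(x,y)},\qquad \xi(x,y)=s(a,y).$$

Since $\Psi(0)=0$, the map $\xi$ is defined, with values in $B(0,r)$, on an open neighborhood $W$ of $(0,0)$.

Either $\theta=0$ or $\eta<2c\|\Delta\|$. In both cases

$$\|\xi-x\|\le\|a-x\|+\kappa_0\|h(a)-y\|\le\kappa_1\|\Delta\|.$$

Thus $\xi$ is a $\kappa_1$-solution map. It is continuous outside $\Gamma$ by construction, and on $\Gamma$ by this estimate. Note also that

$$\theta<1\quad\Longrightarrow\quad c\|\Delta\|\le\eta. \tag{10}$$

*Step 3. Two estimates for $\xi$.*

Fix $w\in F_0$, and put $t=\|z-\Phi(w)\|$ and $\delta=t+\|\Delta\|$. By (5), (6) and (9), the points $x$, $\Psi(z)$ and $a_\theta$ lie within $O(\delta)$ of $w$. Using also (8), we get, uniformly in $\theta\in I$,

$$\Psi(z)-x=L\Delta+O(\varepsilon\delta),\qquad h(a_\theta)-y=-(1-\theta)\Delta+O(\varepsilon\delta).$$

Since $\|L\|\le\kappa_0$, it follows that $\eta=O(\varepsilon\delta)$.

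If $\theta(x,y)<1$, then (10) gives $\|\Delta\|=O(\varepsilon\delta)$. For $\varepsilon$ small enough this implies

$$\|\Delta\|=O(\varepsilon t),\qquad \delta\le2t,\qquad \Psi(z)-x=O(\varepsilon t). \tag{11}$$

If $\theta(x,y)=1$, then $a=\Psi(z)$. In both cases (6) yields $a=w+z-\Phi(w)+O(\varepsilon t)$. By (5) and (9),

$$h(a)-y=A(\Phi(a)-z)=O(\varepsilon t),$$

and so $\xi-a=O(\varepsilon t)$. Our last requirement on $\varepsilon$ is that the resulting estimate imply

$$\|\xi-w-(z-\Phi(w))\|\le\tfrac12\|z-\Phi(w)\|\qquad\text{for all } w\in F_0. \tag{12}$$

We now repeat the computation with the true derivatives at $w$. Recall that $\nabla h(w)=A\nabla\Phi(w)$. By (7), as $\delta\to0$,

$$\Psi(z)-x=M_wL\Delta+o(\delta),\qquad h(a_\theta)-y=-(1-\theta)\Delta+o(\delta),$$

uniformly in $\theta\in I$. Since $\|M_wL\|\le\kappa_0$, we obtain $\eta=o(\delta)$.

Let $t\to0$. At the points where $\theta(x,y)<1$ we have $\delta\le2t$. Then (10) gives $\Delta=o(t)$, and hence $\Psi(z)-x=o(t)$. Thus $a=\Psi(z)+o(t)$ in all cases. By (7), $\Phi(a)-z=o(t)$, so $h(a)-y=o(t)$ and $\xi-a=o(t)$. We have proved that

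$$\xi=w+M_w(z-\Phi(w))+o(\|z-\Phi(w)\|)\qquad\text{as } z\to\Phi(w). \tag{13}$$

*Step 4. Conclusion.*

Let $T=\{(x,y)\in W:z(x,y)\notin E\}$, an open set. Since $z$ is linear, (13) shows that $\xi$ is differentiable at every point of $W\setminus T$.

On the other hand, $\xi(T)\subset G$. Indeed, if $\xi(x,y)=w\in F$, then $w\in F_0$, and (12) forces $z=\Phi(w)\in E$.

Apply Lemma 4.3(ii) on $T$, with $e=\operatorname{dist}(z,E)^2$. Let $S$ be the resulting map on $T$, and let $S=\xi$ on $W\setminus T$. Near any point $p_0\in W\setminus T$ we have

$$\|S(p)-\xi(p)\|\le\|z(p)-z(p_0)\|^2,$$

so $S$ is differentiable at $p_0$ too. Hence $S$ is a differentiable $\kappa$-solution map on $W$. This means that $0\in G$, contrary to $0\in F$. □

**Corollary 4.5.** *Under the hypotheses of Theorem 4.1(i), let $x_0\in\Omega$ and $y_0=h(x_0)$.*

(i) *The map $h$ has a differentiable right inverse on $B(y_0,\rho(x_0)/\kappa)$ that sends $y_0$ to $x_0$. If $\Omega=X$, it is defined on all of $Y$.*

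(ii) *The level set $h^{-1}(y_0)$ is a differentiable retract of an open neighborhood.*

(iii) *For every $v\in X$, equation (1) has a solution $\gamma$, differentiable on an interval around $0$, with $\gamma(0)=x_0$ and $\gamma'(0)=v$.*

**Proof.** Take $S(x_0,\cdot)$, $S(\cdot,y_0)$ and $\gamma(t)=S(x_0+tv,\ y_0+t\nabla h(x_0)v)$, respectively. In the last case, the estimate for $S$ gives $\gamma(t)=x_0+tv+o(t)$. □

**Corollary 4.6.** *Let $P,X,Y$ be reflexive, and let $\Theta$ be a differentiable map from a neighborhood of $(p_0,x_0)\in P\times X$ into $Y$, with $\Theta(p_0,x_0)=0$. Suppose that, on this neighborhood, $\nabla_p\Theta$ is bounded and $\nabla_x\Theta$ has uniformly bounded linear right inverses. Let $\Lambda:P\to X$ be any bounded operator with*

$$\nabla_x\Theta(p_0,x_0)\Lambda=-\nabla_p\Theta(p_0,x_0).$$

*Then there is a differentiable map $x(\cdot)$ on a neighborhood of $p_0$ such that $\Theta(p,x(p))=0$, $x(p_0)=x_0$ and $\nabla x(p_0)=\Lambda$.*

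**Proof.** Let $h(p,x)=(p,\Theta(p,x))$. If $L$ is a right inverse of $\nabla_x\Theta$, then $(q,y)\mapsto(q,L(y-\nabla_p\Theta\,q))$ is a right inverse of $\nabla h$. So Theorem 4.1 applies. Take for $x(p)$ the second component of

$$S\big((p,\ x_0+\Lambda(p-p_0)),\ (p,0)\big).$$

The residual $\Theta(p,x_0+\Lambda(p-p_0))$ is $o(\|p-p_0\|)$, which gives the derivative at $p_0$. □

## 5. Differentiable feasible arcs with a convex set constraint

We return to (P), with $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^l$, $h:\mathbb R^n\to\mathbb R^r$ and Euclidean norms. Let $M$ be the feasible set, $x_0\in M$, and $J_0=\{j:g_j(x_0)=0\}$. We denote by $T(Q,x)$ and $N(Q,x)$ the tangent and normal cones of the convex set $Q$, and by $d^0$ the Clarke directional derivative. The linearized cone is

$$C=\{v\in T(Q,x_0):\ \nabla h(x_0)v=0,\ \ d^0g_j(x_0,v)\le0\ \ \forall j\in J_0\}.$$

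The regularity condition (RC) of [16] says that $0\in\nabla h(x_0)^{\top}\nu+N(Q,x_0)$ only for $\nu=0$. We use its uniform version:

(URC) there is $m>0$ such that $\|\nu\|\le m\operatorname{dist}\big(0,\nabla h(x)^{\top}\nu+N(Q,x)\big)$ for all $\nu\in\mathbb R^r$ and all $x\in Q$ near $x_0$.

The two conditions are equivalent when $\nabla h$ is continuous at $x_0$.

**Theorem 5.1.** *Let $Q$ be convex and $x_0\in M$, and assume the following:*

(a) *$h$ is differentiable on a neighborhood of $x_0$, and (URC) holds.*

(b) *$g$ is Lipschitz near $x_0$.*

(c) *Some $v_0\in Q-x_0$ satisfies $\nabla h(x_0)v_0=0$ and $d^0g_j(x_0,v_0)<0$ for all $j\in J_0$.*

*Then:*

(i) *There are $\delta>0$ and a map $\tau:C\cap B(0,\delta)\to M$ with $\tau(0)=x_0$ and $\tau(v)=x_0+v+o(\|v\|)$. Near each $v\ne0$, it is the restriction of a differentiable map.*

(ii) *Every $v\in C$ is the initial velocity of a differentiable arc in $M$ starting at $x_0$.*

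(iii) *If $f$ is Lipschitz near $x_0$ and some $v\in C$ satisfies $d^0f_i(x_0,v)<0$ for all $i$, there is a differentiable arc $\gamma$ in $M$ with $\gamma(0)=x_0$ and $f_i(\gamma(t))<f_i(x_0)$ for all $i$ and all $t>0$ in its domain.*

**Proof.** Assume $x_0=0$. We work in the linear span $X$ of $Q$, and all balls are taken in $X$. For $x\in\operatorname{ri}Q$ we have $N(Q,x)=X^\perp$. So (URC) says that, for such $x$ near $0$, the restriction of $\nabla h(x)$ to $X$ has a right inverse of norm at most $m$. Hence, for small $R>0$, Theorem 4.1 applies with $\kappa=2m$ on the open set

$$\Omega=\{x\in\operatorname{ri}Q:\ \|x\|<R,\ \ g_j(x)<0\ \ \forall j\}.$$

Let $S$ be the resulting solution map.

By [16, Lemma 3.3], (RC) implies that $\operatorname{Ker}\nabla h(0)$ meets $\operatorname{ri}Q$. Moving $v_0$ slightly towards a point of this intersection, we find $w\in\operatorname{Ker}\nabla h(0)$ and $c>0$ such that $B(w,2c)\subset\operatorname{ri}Q$ and $d^0g_j(0,\cdot)\le-c$ on $B(w,2c)$ for $j\in J_0$.

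Choose a positive $C^1$ function $\theta$ on $(0,\infty)$, with $\theta(0^+)=0$, such that for small $t>0$

$$\operatorname{dist}(v,Q)\le t\theta(t)\qquad(v\in T(Q,0),\ \|v\|\le t),$$

$$\|h(x)-\nabla h(0)x\|\le t\theta(t),\qquad g_j(x)\le d^0g_j(0,x)+t\theta(t)\qquad(\|x\|\le2t,\ j\in J_0).$$

This is possible because, by compactness of the unit sphere, each of these errors is uniformly $o(t)$.

For $v\in C\setminus\{0\}$, put

$$t=\|v\|,\qquad \alpha=t\sqrt{\theta(t)},\qquad b(v)=v+\alpha w.$$

We claim that $B(b(v),c\alpha)\subset\Omega$ when $t$ is small. Let $x=v+\alpha w'$ with $w'\in B(w,c)$. Then $\|x\|\le2t$. For $j\in J_0$, sublinearity gives $g_j(x)\le-c\alpha+t\theta(t)<0$. The inactive constraints are negative by continuity.

Next, take $q\in Q$ with $\|q-v\|\le2t\theta(t)$. Then

$$x=(1-\alpha)q+\alpha w'',\qquad w''=w'+q+(v-q)/\alpha.$$

For small $t$ we have $w''\in B(w,2c)$, and so $x\in\operatorname{ri}Q$. This proves the claim.

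Since $\nabla h(0)b(v)=0$, we also have $\kappa\|h(b(v))\|\le\kappa t\theta(t)<c\alpha$. Thus $(b(v),0)\in D_\kappa$, and

$$\tau(v)=S(b(v),0)\in M,\qquad \|\tau(v)-v\|=O(\alpha)=o(t).$$

The same formula defines a differentiable map near $v$. Setting $\tau(0)=0$ proves (i).

For (ii), take $\gamma(t)=\tau(tv)$. Part (iii) follows from (ii), since

$$f_i(\gamma(t))\le f_i(x_0)+t\,d^0f_i(x_0,v)+o(t).\qquad\square$$

Statement (ii) is the constraint qualification of Kuhn and Tucker [17] in its original form. The curves in [16, Theorems 3.2 and 4.1] require weaker hypotheses, but they need not be continuous away from their initial point.

The proof of [16, Theorem 4.3] derives the Kuhn–Tucker conditions from the absence of a direction as in (iii). Hence, under (a)–(c) and for locally Lipschitz $f$, a point that fails those conditions can be improved in all objectives along a differentiable feasible arc.

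## 6. Final remarks

(1) *Surjectivity at every point cannot replace $(\mathrm R_m)$.* Let

$$k(y)=y+2y^2\sin(1/y),\qquad h(x,y)=k(y)+xe^{-1/y^2}\quad(y\ne0),\qquad h(x,0)=0.$$

This function is differentiable on $\mathbb R^2$, and its gradient never vanishes. Suppose that $\gamma$ is continuous, $\gamma(0)=0$ and $h(\gamma(t))=t$. Near the origin, $h\le0$ when $y\le0$. So $\gamma_2(t)>0$ and $|\gamma_1(t)|\le1$ for small $t>0$.

Put $a_n=(2\pi n+\pi/2)^{-1}$ and $b_n=(2\pi n-\pi/2)^{-1}$. For large $n$, the function $\gamma_2$ reaches $a_n$ before it reaches $b_n$. But

$$k(a_n)-k(b_n)\ge(4-\pi)a_nb_n>2e^{-1/b_n^2},$$

which contradicts the monotonicity of $h\circ\gamma$. Thus (1) may have no continuous solution.

(2) *Fréchet differentiability cannot be replaced by continuity and Gâteaux differentiability.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On the unit disc define $h(0)=0$ and

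$$h(re^{i\theta})=re^{i(\theta+2\pi\chi(\theta/r))},\qquad 0\le\theta<2\pi.$$

This map is continuous, it is smooth outside $0$, and its Gâteaux derivative at $0$ is the identity. In orthonormal polar frames its derivative is triangular, with diagonal entries at least $1$ and bounded off-diagonal entry. So the inverses of the derivatives are uniformly bounded. Yet $h$ maps each circle centered at $0$ to itself with degree two, and hence it has no continuous right inverse near $0$.

(3) *Theorem 4.1 does not reduce to the square case by freezing variables.* Take a smooth diffeomorphism of the plane that is the identity outside the unit disc and minus the identity near $0$. Insert rescaled copies of it in the discs $B((2^{-n},0),4^{-n})$, $n\ge2$, and use the identity elsewhere. Let $h$ be the first component of the resulting map.

Then $h$ is differentiable and $\|\nabla h\|$ is bounded away from zero, so the theorem applies. However, $\nabla h$ takes both values $\pm(1,0)$ in every neighborhood of the origin. The Clarke subdifferential there contains $0$, and the derivative in any fixed direction vanishes at points arbitrarily near the origin.

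(4) *The conclusions have natural limits.* The map $S$ cannot be required to be $C^1$, as $h(x)=2x+x^2\sin(1/x)$ shows near $0$. Nor can the set constraint simply be added to Theorem 4.1. For $Q=\mathbb R^2_+$ and $h(x)=x_1-x_2$, condition (URC) holds. But a differentiable map from $\mathbb R$ into $Q$ that sends $0$ to the origin has zero derivative there, so it cannot be a right inverse of $h$.

We do not know whether, in finite dimension, the right inverse in Corollary 4.5(i) can always be chosen both differentiable and locally Lipschitz. We also do not know whether admissibility of $X\times Y$ can be omitted from Theorem 4.1.

## References

[1] V. Aversa, M. Laczkovich, D. Preiss, Extension of differentiable functions, Comment. Math. Univ. Carolin. 26 (1985) 597–609.

[2] R.G. Bartle, L.M. Graves, Mappings between function spaces, Trans. Amer. Math. Soc. 72 (1952) 400–413.

[3] J.-N. Corvellec, M. Degiovanni, M. Marzocchi, Deformation properties for continuous functionals and critical point theory, Topol. Methods Nonlinear Anal. 1 (1993) 151–171.

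[4] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[5] A.L. Dontchev, An inverse function theorem for metrically regular mappings, arXiv:math/0209222, 2002.

[6] J. Dugundji, An extension of Tietze's theorem, Pacific J. Math. 1 (1951) 353–367.

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[8] I. Ekeland, An inverse function theorem in Fréchet spaces, Ann. Inst. H. Poincaré Anal. Non Linéaire 28 (2011) 91–105.

[9] I. Ekeland, É. Séré, A local surjection theorem with continuous inverse in Banach spaces, Rend. Lincei Mat. Appl. 35 (2024) 1–15.

[10] M. Elekes, Level sets of differentiable functions of two variables with non-vanishing gradient, J. Math. Anal. Appl. 270 (2002) 369–382.

[11] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974) 229–236.

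[12] M. Hamamdjiev, N. Zlateva, Hadamard inverse mapping theorem for certain continuously Gateaux differentiable mappings, arXiv:2611.22939, 2026.

[13] A. Hatcher, Algebraic Topology, Cambridge University Press, Cambridge, 2002.

[14] M.R. Hestenes, Optimization Theory. The Finite Dimensional Case, Krieger, New York, 1981.

[15] W. Hurewicz, On the concept of fiber space, Proc. Nat. Acad. Sci. U.S.A. 41 (1955) 956–961.

[16] B. Jiménez, V. Novo, A finite dimensional extension of Lyusternik theorem with applications to multiobjective optimization, J. Math. Anal. Appl. 270 (2002) 340–356.

[17] H.W. Kuhn, A.W. Tucker, Nonlinear programming, in: Proc. Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, Berkeley, 1951, pp. 481–492.

[18] S. Lakzian, A generalization of the inverse mapping theorem in infinite dimensions, arXiv:2604.10002, 2026.

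[19] S. Radulescu, M. Radulescu, Local inversion theorems without assuming continuous differentiability, J. Math. Anal. Appl. 138 (1989) 581–590.

[20] J. Saint Raymond, Local inversion for differentiable functions and the Darboux property, Mathematika 49 (2002) 141–158.

[21] H. Toruńczyk, Smooth partitions of unity on some non-separable Banach spaces, Studia Math. 46 (1973) 43–51.
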